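# Ranking networks under concave spatial interaction functions with shocks of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leading reason to test the linearity of a spatial interaction function is the finding of Acemoglu, Ozdaglar and Tahbaz-Salehi that its curvature decides which networks perform best. That finding is a second order approximation in small shocks. We give exact rankings in their model for exchangeable shocks of any size. Weight matrices are symmetric, nonnegative and row-normalized with zero diagonal, and the interaction function is nondecreasing and concave with slope at most $\lambda<1$. The complete network maximizes the expected average outcome for every number of units $n$ if $\lambda\le1/2$, and for every $\lambda$ if $n\ge3+2(1-\lambda)^{-7}$. Isolated pairs minimize it for every $\lambda$ and every even $n$. Convexity reverses both conclusions. The small shock ranking of intermediate networks, by contrast, can fail. In the index specification tested by Gupta, Lee and Rossi, pairs remain worst, but the complete network is best only up to a term of order $1/n$ and can be a strict local minimum.

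*Keywords:* Spatial autoregression, Nonlinear interactions, Network density, Large shocks.

*JEL Classification:* C31, D85.

## 1 Introduction

The linear spatial autoregressive (SAR) model has a strong implication: with symmetric, row-normalized weights, the average outcome does not depend on who is linked to whom. Several procedures now allow a researcher to test or relax linearity, see e.g. Hoshino (2022), Gupta, Lee and Rossi (2024) and Yang, Song and Yu (2025). In this paper we ask what a concave or convex interaction function implies about the role of the network.

Gupta, Lee and Rossi (2024), henceforth GLR, motivate their test by the answer of Acemoglu, Ozdaglar and Tahbaz-Salehi (2016), henceforth AOT. Among symmetric economies, the complete network performs best when interactions are concave and worst when they are convex. However, AOT obtain this from a Taylor expansion in independent shocks whose variance tends to zero. A specification test detects curvature when shocks are large enough to spread the data over a range on which the function visibly bends. The expansion does not cover that situation, nor the kinks created by censoring or limited liability.

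There is good reason to doubt that small shock rankings extend. In the financial contagion model of Acemoglu, Ozdaglar and Tahbaz-Salehi (2015), the complete network passes from most to least stable as the shock grows. In Cabrales, Gottardi and Vega-Redondo (2017) the best network depends on the shock distribution; see Jackson and Pernoud (2021) for a survey. We show by example that the AOT ranking of two given networks can be overturned even when the interaction function is globally concave.

Our main finding is that the two ends of the ranking survive. Consider symmetric, nonnegative, row-normalized weights with zero diagonal, exchangeable shocks, and a nondecreasing concave function with slope at most $\lambda<1$. The complete network is exactly optimal for every $n$ when $\lambda\le1/2$. For larger $\lambda$ it is exactly optimal once $n$ exceeds an explicit threshold that depends on $\lambda$ alone. No threshold is needed for functions with one kink, for two-valued shocks, or for comparisons with group networks. At the other end, no network does worse than isolated pairs, whatever $\lambda$ and $n$. For smooth, strictly concave functions, i.i.d. shocks with finite positive variance and large $n$, we also find the exact order of the cost of sparsity. We do not settle optimality of the complete network for general functions and shocks when $\lambda>1/2$ and $n$ is below the threshold.

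The difficulty is that equilibrium outcomes have no closed form, and a competing network may be arbitrarily close to the complete one, so there is no room for approximation error. We bound the nonlinear model by a linear SAR with unit-specific slopes, seat the units at random in the network, and compute exactly the effect of exchanging two of them. The effect splits into a positive quadratic form and a remainder. The form dominates in every configuration when $n$ is small, and on average when $n$ is large. For $\lambda\le1/2$ the two ranges overlap.

The closest work is AOT. For production networks, Baqaee and Farhi (2019) develop second order expansions and Dew-Becker (2023) studies the limit of very large shocks. We are not aware of an earlier exact ranking for general concave interactions. Exchanging two coordinates is a classical device for rearrangement inequalities. Our argument for the one-kink and two-valued cases is a form of the convexity of the matrix inverse, and is akin to the extremality of the complete graph for mean hitting times (Aldous and Fill, 2002).

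Section 2 sets out the model with examples, and Section 3 defines the performance criterion and reviews the small shock benchmark. Section 4 contains the assumptions and main results. Section 5 treats the specification of GLR and connects the ranking to their test. Section 6 concludes. Proofs are in Appendix A.

## 2 Basic setup and examples

Let $W$ be an $n\times n$ weight matrix with rows $w_i'$. The model of AOT is
$$y_i=f(w_i'y+u_i),\qquad i=1,\ldots,n,\tag{2.1}$$
where $f$ is the interaction function and $u_i$ is a shock, for instance $u_i=x_i'\beta+\epsilon_i$. We write $y(W)$ for the solution. A bar denotes an average over units, and $\mathbf 1$ is a vector of ones. Functions and inequalities act on vectors element by element.

**Example 1** (*Nonlinear endogenous effects*). The vector $z=Wy+u$ satisfies
$$z_i=\sum_{j}w_{ij}f(z_j)+x_i'\beta+\epsilon_i,$$
which is the model of Hoshino (2022). Under our assumptions $\bar z=\bar y+\bar u$, so the two averages rank networks in the same way. The model of Xu and Lee (2015a) is also (2.1), after rescaling the shock.

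**Example 2** (*Tax competition with a statutory floor*). The Finnish municipalities studied by GLR face a lower limit on tax rates. If the reaction function is linear above a floor $\underline t$, then
$$y_i=\max\{\underline t,\ \lambda w_i'y+x_i'\beta+\epsilon_i\},\qquad0<\lambda<1.$$
This is the SAR Tobit model of Xu and Lee (2015b). It has the form (2.1) with the convex function $f(z)=\max\{\underline t,\lambda z\}$.

**Example 3** (*Loss transmission*). Let $u_i$ be the net worth of bank $i$ before interbank losses. If a fraction $\lambda$ of any deficit is passed to creditors, the transmitted losses $-y_i$ obey (2.1) with the concave function $f(z)=\lambda\min\{z,0\}$. A pass-through rate that rises with the deficit gives a general concave $f$.

## 3 Performance criterion

Following AOT, we rank networks by $\mathbb E\bar y(W)$. Let $\mathcal W_n$ be the set of symmetric nonnegative matrices with zero diagonal and unit row sums. The *complete network* is $K=(\mathbf 1\mathbf 1'-I)/(n-1)$. A *group network* is block diagonal with complete blocks. For even $n$, $M$ denotes a group network made up of pairs. We measure sparsity by
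$$H(W)=\frac1n\operatorname{tr}\{(W-K)^2\}=\frac1n\sum_{i,j}w_{ij}^2-\frac1{n-1}.$$
If every unit has $k$ equally weighted neighbours, $H(W)=1/k-1/(n-1)$.

In our notation, the calculation of AOT runs as follows. Let $f$ be twice continuously differentiable with $\theta=f'(z_0)\in(0,1)$. Let $u_i=z_0-f(z_0)+\varepsilon\xi_i$, where the $\xi_i$ are independent symmetric signs. For doubly stochastic $W$, a Taylor expansion gives
$$\mathbb E\bar y(W)=f(z_0)+\frac{\varepsilon^2f''(z_0)}{2(1-\theta)}\,\mathcal C_\theta(W)+o(\varepsilon^2),\tag{3.1}$$
where $n\,\mathcal C_\theta(W)$ is the sum of the squared elements of $(I-\theta W)^{-1}$.

On $\mathcal W_n$ we have $\mathcal C_\theta(W)=n^{-1}\operatorname{tr}(I-\theta W)^{-2}$. The eigenvalues of $W$ on $\mathbf 1^\perp$ sum to $-1$, so Jensen's inequality shows that $K$ is the unique minimizer of $\mathcal C_\theta$. Symmetry is needed already here. For $n=3$ and $\theta=1/2$, the directed cycle has $\mathcal C_\theta=12/7$, below the value $44/25$ for $K$.

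The ranking by $\mathcal C_\theta$ does not extend to large shocks.

**Example 4** (*A reversal under concavity*). Let $W_1$ consist of groups of size $m$ and let $W_2=(M+K)/2$, with $n$ a multiple of $2m$. As $m\to\infty$,
$$\mathcal C_\theta(W_1)\to1,\qquad\mathcal C_\theta(W_2)\to\tfrac12\{(1-\theta/2)^{-2}+(1+\theta/2)^{-2}\}>1,$$
and $H(W_1)/H(W_2)\to0$. Fix a large $m$, so that both criteria favour $W_1$.

Take $f$ from Example 3. Give one randomly chosen unit the shock $-b$ and all others the shock $1$. Let $\ell=-\sum_iy_i$ be the total loss. Under $W_1$, summing $y_i\le\lambda(w_i'y+u_i)$ over the affected group gives $\ell\ge\lambda(b-m+1)/(1-\lambda)$.

Under $W_2$, summing $-y_i\le\lambda(-w_i'y+\max\{-u_i,0\})$ over all units gives $\ell\le\lambda b/(1-\lambda)$. If $n-1$ exceeds this number, then $Ky\ge-\mathbf 1$ and no unit outside the affected pair transmits a loss. Summing over that pair then gives $\ell\le\lambda b/(1-2\lambda/3)$. Hence $W_2$ is strictly better when $b$, and then $n$, are large.

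## 4 Exact theory

We impose three assumptions.

**Assumption 1.** $W\in\mathcal W_n$.

**Assumption 2.** $f:\mathbb R\to\mathbb R$ is nondecreasing and Lipschitz with constant $\lambda\in(0,1)$.

**Assumption 3.** $u_1,\ldots,u_n$ are exchangeable with finite mean.

Assumptions 1 and 2 make (2.1) a contraction, so it has a unique solution. Assumption 3 allows i.i.d. shocks with heavy tails, common factors, and a single large shock to a random unit. Both $f$ and the law of $u$ may depend on $n$.

Let $\mathbb E^*$ denote expectation conditional on the order statistics of $u$. It averages over the $n!$ assignments of the realized shocks to units. Note that $\bar y(K)$ is the same for all assignments. Define
$$\mu=\frac\lambda{1-\lambda},\qquad\nu=\frac{4\lambda^2(1+\mu^2)}{(1+\lambda)(1-\lambda)^5}\le\frac2{(1-\lambda)^7}.$$

Our key lemma concerns a linear SAR with heterogeneous slopes. Fix $d\in[0,\lambda]^n$ and put $D=\operatorname{diag}(d)$. For a uniformly random permutation $\pi$, let $\tilde W$ have elements $\tilde w_{ij}=w_{\pi(i)\pi(j)}$, and set
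$$p=(I-D\tilde W)^{-1}d,\qquad Y_{ij}=\sum_{l\ne i,j}(\tilde w_{il}-\tilde w_{jl})p_l.\tag{4.1}$$
Here $p_l$ is the effect of unit $l$'s shock on the total outcome in that linear model. The lemma gives conditions under which a unit with a larger slope has more influential neighbours on average.

**Lemma 1.** *Let Assumption 1 hold with $n\ge4$. Let $i\ne j$ and $d_i\ge d_j$, and let $\bar d_{ij}$ be the average of the other $n-2$ slopes.*

*(a) If $(n-2)\mu\le48$, or if $W$ is a group network, then $\mathbb EY_{ij}\ge0$.*

*(b) In all cases,*
$$\mathbb EY_{ij}\ge\frac{(d_i-d_j)\,\bar d_{ij}\,H(W)}{2(1+\lambda)}\left(1-\frac\nu{n-3}\right).$$

### 4.1 The best network

**Theorem 1.** *Let Assumptions 1–3 hold and let $f$ be concave. Suppose that at least one of the following is true:*

*(i) $\lambda\le1/2$;*

*(ii) $n\ge3+\nu$;*

*(iii) $f$ is piecewise linear with one kink;*

*(iv) the vector $u$ has at most two distinct values;*

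*(v) $W$ is a group network.*

*Then, almost surely,*
$$\mathbb E^*\bar y(W)\le\bar y(K).\tag{4.2}$$
*If $f$ is convex instead, the inequality is reversed.*

By Jensen's inequality, (4.2) implies $\mathbb Eg(\bar y(W))\le\mathbb Eg(\bar y(K))$ for every nondecreasing concave $g$. Thus every risk averse planner who values the average outcome weakly prefers $K$. Under the conditions of the theorem, no reversal of the kind found by Acemoglu, Ozdaglar and Tahbaz-Salehi (2015) can occur; their payment function is neither concave nor convex. Case (iii) shows that in Example 2 the complete network yields the lowest expected average tax rate, for every $n$ and $\lambda$.

Together with (3.1), the theorem gives the hypothesis of linearity an exact economic meaning.

**Corollary 1.** *Let $f$ be twice continuously differentiable and satisfy Assumption 2. Let $n\ge4$, and let (i) or (ii) hold. Then $K$ maximizes $\mathbb E\bar y$ over $\mathcal W_n$ for every shock distribution in Assumption 3 if and only if $f$ is concave. Moreover, $\mathbb E\bar y$ is constant on $\mathcal W_n$ for every such distribution if and only if $f$ is affine.*

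### 4.2 The cost of sparsity

Write $y^*=y(K)$ and $z^*=Ky^*+u$, and let $d_i$ be the right derivative of $f$ at $z_i^*$. Define the curvature index
$$\kappa=\frac1{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}d_l\,(d_i-d_j)(y_j^*-y_i^*).$$
Every term is nonnegative when $f$ is concave. For a vector $x$, put $s_x^2=\sum_i(x_i-\bar x)^2/(n-1)$.

**Theorem 2.** *Let Assumptions 1–3 hold with $f$ concave and $n\ge4$.*

*(a) Almost surely,*
$$\bar y(K)-\mathbb E^*\bar y(W)\ge\frac{\kappa}{4(1+\lambda)}\left(1-\frac\nu{n-3}\right)H(W).$$

*(b) If $f$ has a derivative that is Lipschitz with constant $L$, then almost surely*
$$\bar y(K)-\mathbb E^*\bar y(W)\le\frac{3\lambda^2Ls_u^2}{2(1-\lambda)^3}H(W).$$

*(c) Suppose in addition to (b) that $f$ is strictly concave and the $u_i$ are i.i.d. with finite positive variance, where $f$ and the law of $u_i$ do not depend on $n$. Then there are constants $c_1,c_2,n_0>0$, depending only on $f$ and that law, such that*
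$$c_1H(W)\le\mathbb E\bar y(K)-\mathbb E\bar y(W)\le c_2H(W)\qquad\text{for all }n\ge n_0\text{ and }W\in\mathcal W_n.$$

Part (c) gives a precise sense in which denser networks outperform sparser ones: $W_1$ is strictly better than $W_2$ whenever $H(W_2)>(c_2/c_1)H(W_1)$. Example 4 shows that no single factor works for all concave functions and all exchangeable shocks.

### 4.3 The worst network

Let $\phi(s,t)$ be the outcome of a unit with shock $s$ in an isolated pair whose other member has shock $t$. Thus $\phi(s,t)=f(\phi(t,s)+s)$.

**Theorem 3.** *Let Assumptions 1–3 hold with $f$ concave. For every nondecreasing concave $g:\mathbb R\to\mathbb R$, almost surely,*
$$\mathbb E^*\frac1n\sum_ig(y_i(W))\ge\frac1{n(n-1)}\sum_{i\ne j}g(\phi(u_i,u_j)).$$
*In particular, $\mathbb E^*\bar y(W)\ge\mathbb E^*\bar y(M)$ when $n$ is even. This last inequality is reversed if $f$ is convex instead.*

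None of conditions (i)–(v) is needed here. When one of (i)–(iv) holds and $n$ is even, Theorems 1 and 3 show that the largest possible effect of rewiring within $\mathcal W_n$ is exactly $|\mathbb E\bar y(K)-\mathbb E\bar y(M)|$.

## 5 Extension to the index specification

GLR place the shock outside the interaction function. Absorbing their linear term into $f$, their model is
$$y_i=f(w_i'y)+u_i,\qquad i=1,\ldots,n.\tag{5.1}$$
Denote its solution by $y^I(W)$. Let $m^\circ$ solve $m^\circ=f(m^\circ)+\bar u$. This is the average outcome under *complete mixing*, in which each unit responds to the population average, itself included.

**Theorem 4.** *Let Assumptions 1–3 hold with $f$ concave.*

*(a) If $n$ is even, $\mathbb E^*\bar y^I(W)\ge\mathbb E^*\bar y^I(M)$.*

*(b) For every $u$,*
$$\bar y^I(W)\le m^\circ\le\bar y^I(K)+\frac{\mu}{n-1}\cdot\frac1n\sum_i|u_i-\bar u|.$$

*(c) For every $n\ge4$ and $\lambda\in(0,1)$, there are a concave $f$ with one kink and two-valued exchangeable shocks such that $K$ is a strict local minimum of $\mathbb E\bar y^I$ on $\mathcal W_n$.*

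Thus the ranking that motivates GLR holds in their own model up to a term of order $1/n$, but not exactly. The reason is that in (5.1) a complete network gives the unit with the highest outcome the lowest peer average, and hence the largest slope. In (2.1) that unit has the smallest slope.

The moment conditions of GLR are informative about the gain $m^\circ-\bar y$ without any estimate of $f$. Let $y$ be the observed solution of (5.1) with $u=X\beta+\epsilon$, where $X$ includes an intercept. Let $Z$ be a matrix of instruments and $P_Z$ the projection on its column space. Let $\mathcal H$ be the set of vectors in that space that are orthogonal to $Wy$ and to the columns of $X$. For $c\ge0$, define
$$\hat G(c)=\sup\left\{\frac{-\omega'y-c\|\omega\|}n:\ \omega\in\mathcal H,\ \omega\le\mathbf 1\right\}.$$

**Theorem 5.** *Let Assumptions 1 and 2 hold with $f$ concave, and let $c$ satisfy $\mathbb P(\epsilon'P_Z\epsilon\le c^2)\ge1-\alpha$. Then*
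$$\mathbb P\{m^\circ-\bar y\ge\hat G(c)\}\ge1-\alpha.$$
*Moreover, $\hat G(c)>0$ if and only if $\hat\epsilon'P_Z\hat\epsilon>c^2$, where $\hat\epsilon$ are the two-stage least squares residuals of the linear SAR model.*

For example, suppose that $\epsilon$ given $Z$ is centred Gaussian with covariance matrix at most $\bar\sigma^2I$, for a known $\bar\sigma$. Then $c^2=\bar\sigma^2\chi^2_{\operatorname{rank}(Z),1-\alpha}$ is valid, however weak the instruments. When the series model of GLR is just identified, their statistic is a centred, scaled and heteroskedasticity weighted version of $\hat\epsilon'P_Z\hat\epsilon$. Under concavity, a rejection based on this quadratic form therefore comes with a positive lower confidence bound for the gain from complete mixing.

## 6 Conclusion

For symmetric, row-normalized networks and exchangeable shocks, the curvature of a monotone, contractive interaction function determines the extreme networks without any small shock approximation. Under concavity, pairs are always worst, and the complete network is best under any of the five conditions of Theorem 1. We conjecture that those conditions can be dropped, but have not proved it. A second open question is whether disjoint complete groups are worst among all networks of a given degree.

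## Appendix A

We use the following facts. The map $y\mapsto f(Wy+u)$ is monotone and a contraction in the maximum norm. Iterating it shows that $\tilde y\le f(W\tilde y+u)$ implies $\tilde y\le y(W)$. It also shows that each $y_i(W)$ is nondecreasing in $u$, and concave in $u$ if $f$ is concave. Statements for convex $f$ follow on replacing $f(z)$, $u$ and $y$ by $-f(-z)$, $-u$ and $-y$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

**Proof of Lemma 1.** By continuity we may assume that all slopes are positive. Think of $\pi$ as seating unit $l$ at position $\pi(l)$, and index vectors by position in this proof. Then $(D^{-1}-W)p=\mathbf 1$.

*Step 1: exchanging two units.* Condition on the unordered pair $\{a,b\}$ of positions held by $i$ and $j$, and on the positions of all other units. Two equally likely seatings remain. Let $\bar Y$ be the average of $Y_{ij}$ over them.

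Let $O$ be the set of the other $n-2$ positions, and put $R_O=(D_O^{-1}-W_{OO})^{-1}$. Its Neumann series shows that $R_O$ is nonnegative and bounded elementwise by the corresponding block of $\lambda(I-\lambda W)^{-1}$. Also
$$R_O=D_O^{1/2}\big(I-D_O^{1/2}W_{OO}D_O^{1/2}\big)^{-1}D_O^{1/2}\succeq\frac{D_O}{1+\lambda}.\tag{A.1}$$
So $\langle x,\tilde x\rangle=x'R_O\tilde x$ is an inner product on $\mathbb R^O$. Restrict $w_a$ and $w_b$ to $O$, and for $k,l\in\{a,b\}$ define
$$S_{kl}=\langle w_k,w_l\rangle,\qquad h_k=1+\langle w_k,\mathbf 1\rangle\ge1,\qquad\alpha_k=S_{kk}-S_{ab}.$$
Put also
$$\eta=w_a-w_b,\qquad\Lambda=\langle\eta,\eta\rangle=\alpha_a+\alpha_b,\qquad\sigma=\alpha_a-\alpha_b,\qquad B=w_{ab}+S_{ab}.$$
Name the two positions so that $\sigma\ge0$. Then $\alpha_a\ge|\alpha_b|$.

Let $\chi=w_a+w_b$, so that $0\le\chi\le\mathbf 1$. The $l$th element of $\lambda R_O^{-1}\mathbf 1$ is
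$$\lambda(1/d_l-1+\chi_l)\ge1-\lambda+\lambda\chi_l\ge\chi_l.$$
Hence $R_O\chi\le\lambda\mathbf 1$, which gives
$$S_{kk}+S_{ab}\le\lambda(1-w_{ab}),\qquad k\in\{a,b\}.\tag{A.2}$$

Write the reciprocals of the slopes of units $i$ and $j$ as $1/d_i=c-t$ and $1/d_j=c+t$, with $t\ge0$. Put $A_k=c-S_{kk}$ and $C_k=A_k^2-t^2-B^2$. By (A.2), $A_k-t>B\ge0$, so $C_k>0$. Note that $A_b-A_a=\sigma$.

Eliminating $p_O=R_O(\mathbf 1+w_ap_a+w_bp_b)$ leaves
$$\begin{pmatrix}A_a\mp t&-B\\-B&A_b\pm t\end{pmatrix}\begin{pmatrix}p_a\\p_b\end{pmatrix}=\begin{pmatrix}h_a\\h_b\end{pmatrix}.$$
The upper signs apply in seating 1, where $i$ is at $a$, and the lower signs in seating 2. Let $Q_1,Q_2>0$ be the two determinants. Subtracting the two solutions,
$$\begin{pmatrix}p_a^{(1)}-p_a^{(2)}\\p_b^{(1)}-p_b^{(2)}\end{pmatrix}=\frac{2t}{Q_1Q_2}\begin{pmatrix}C_b&B\sigma\\B\sigma&-C_a\end{pmatrix}\begin{pmatrix}h_a\\h_b\end{pmatrix}.$$
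Since
$$2\bar Y=\eta'(p_O^{(1)}-p_O^{(2)})=\alpha_a(p_a^{(1)}-p_a^{(2)})-\alpha_b(p_b^{(1)}-p_b^{(2)}),$$
we obtain
$$\bar Y=\frac{tN}{Q_1Q_2},\qquad N=\alpha_aC_bh_a+\alpha_bC_ah_b+B\sigma(\alpha_ah_b-\alpha_bh_a).\tag{A.3}$$

Let $G=\alpha_ah_a+\alpha_bh_b$. Using $C_b=C_a+\sigma(A_a+A_b)$,
$$N=C_aG+\sigma\big[h_a\{\alpha_a(A_a+A_b)-\alpha_bB\}+h_b\alpha_aB\big].$$
The coefficients of $h_a$ and $h_b$ in the square bracket are nonnegative. As $h_a,h_b\ge1$, the bracket is at least $\alpha_a(A_a+A_b)+\sigma B\ge2\alpha_aA_a\ge A_a\Lambda$. Therefore
$$N\ge C_aG+\sigma A_a\Lambda.\tag{A.4}$$

*Step 2: proof of (a).* By (A.3) and (A.4), it suffices to show that $G\ge0$. In a group network, $\eta=0$ if $a$ and $b$ share a group, and $S_{ab}=0$ otherwise. In both cases $\alpha_a,\alpha_b\ge0$, so $G\ge0$.

For general $W$, put $U=\langle\chi,\mathbf 1\rangle\ge0$. Since $\sigma=\langle\eta,\chi\rangle$ and $h_a-h_b=\langle\eta,\mathbf 1\rangle$,
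$$G=\Lambda(1+U/2)+\tfrac12\langle\eta,\chi\rangle\langle\eta,\mathbf 1\rangle.$$
We may assume $\Lambda>0$. Apply the Cauchy–Schwarz inequality to $\mathbf 1$ and the reflected vector $2\langle\eta,\chi\rangle\eta/\Lambda-\chi$, as in the inequality of Buzano (1974). This gives
$$2\langle\eta,\chi\rangle\langle\eta,\mathbf 1\rangle\ge\Lambda\Big\{U-\sqrt{\langle\chi,\chi\rangle\langle\mathbf 1,\mathbf 1\rangle}\Big\}.$$
Now $\langle\chi,\chi\rangle\le U$ and $\langle\mathbf 1,\mathbf 1\rangle\le(n-2)\mu\le48$. Hence
$$4G\ge\Lambda\big(4+3U-\sqrt{48U}\big)=\Lambda\big(2-\sqrt{3U}\big)^2\ge0.$$

*Step 3: a bound for every configuration.* We have $G\ge\Lambda-\max\{-\alpha_b,0\}|h_a-h_b|$. If $\alpha_b<0$, then $S_{bb}<S_{ab}$, and so $\alpha_b^2=\langle\eta,w_b\rangle^2\le\Lambda S_{ab}$. Thus in all cases
$$G\ge\tfrac12\{\Lambda-S_{ab}(h_a-h_b)^2\}.$$
The right side is also at most $\Lambda$, and $C_a+\sigma A_a=(Q_1+Q_2)/2$. So (A.3) and (A.4) give
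$$\bar Y\ge\frac t4\left(\frac1{Q_1}+\frac1{Q_2}\right)\{\Lambda-S_{ab}(h_a-h_b)^2\}.$$

Next, $d_id_jQ_1=(1-d_iS_{aa})(1-d_jS_{bb})-d_id_jB^2\le1$. By (A.2), the same quantity is at least
$$\{1-\lambda^2(1-w_{ab})+\lambda S_{ab}\}^2-\lambda^2(w_{ab}+S_{ab})^2\ge(1-\lambda^2)\{1-\lambda^2(1-w_{ab})^2\}\ge(1-\lambda^2)^2,$$
where the first inequality follows by factoring the difference of squares. The same bounds hold for $Q_2$. Since $2td_id_j=d_i-d_j$,
$$\bar Y\ge\frac{d_i-d_j}4\left\{\Lambda-\frac{S_{ab}(h_a-h_b)^2}{(1-\lambda^2)^2}\right\}.\tag{A.5}$$
This bound is symmetric in $a$ and $b$, so our naming convention plays no further role.

*Step 4: proof of (b).* Let $\mathbb E_{ab}$ average over the seatings of the other units on $O$. Put $\Delta=W-K$, which has zero diagonal and zero row sums. Let $\rho_l$ be the norm of its $l$th row, so that $\|\rho\|^2=nH(W)$. Sums over $a\ne b$ run over ordered pairs. By (A.1),
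$$\sum_{a\ne b}\mathbb E_{ab}\Lambda\ge\frac{\bar d_{ij}}{1+\lambda}\sum_l\sum_{a,b\ne l}(\Delta_{al}-\Delta_{bl})^2=\frac{2n(n-1)\bar d_{ij}H(W)}{1+\lambda}.\tag{A.6}$$

To bound the second term in (A.5), let $D_0$ be $D$ with the entries at $a$ and $b$ set to zero. Define $q$ and $r$ by
$$q=D_0(\mathbf 1+Wq),\qquad r=D_0(\mathbf 1+Kr).$$
Both vanish at $a$ and $b$, and $h_a-h_b=\eta'q_O$. Since $q-r=D_0W(q-r)+D_0\Delta r$,
$$|q-r|\le\lambda(I-\lambda W)^{-1}|\Delta r|.\tag{A.7}$$

Because $K$ is invariant under permutations, $r_O$ is a uniformly random arrangement of $n-2$ fixed numbers. Let $\bar r$ be their mean and $s^2=\sum_{l\in O}(r_l-\bar r)^2/(n-3)$. Neither depends on $(a,b)$. Since $0\le r_l\le d_l/(1-\lambda)$,
$$s^2+\bar r^2\le\frac{n-2}{n-3}\cdot\frac{\lambda\bar d_{ij}}{(1-\lambda)^2}.\tag{A.8}$$

For fixed $x\in\mathbb R^O$, the variance formula for sampling without replacement gives
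$$\mathbb E_{ab}(x'r_O)^2\le\bar r^2(x'\mathbf 1)^2+s^2\|x\|^2.$$
We have $\eta'\mathbf 1=0$ and $\|\eta\|\le\rho_a+\rho_b$. The sum over $O$ of the $l$th row of $\Delta$ is $-\Delta_{la}-\Delta_{lb}$. Therefore, with $\tau^2=s^2+2\bar r^2$,
$$\mathbb E_{ab}(\eta'r_O)^2\le s^2(\rho_a+\rho_b)^2,\qquad\mathbb E_{ab}(\Delta r)_l^2\le\tau^2\rho_l^2.$$
Using $|\eta|\le w_a+w_b$, (A.7) and Minkowski's inequality,
$$\{\mathbb E_{ab}(h_a-h_b)^2\}^{1/2}\le\gamma_a+\gamma_b,\qquad\gamma=s\rho+\tau\lambda W(I-\lambda W)^{-1}\rho.$$
Moreover,
$$\|\gamma\|^2\le(s+\mu\tau)^2\|\rho\|^2\le2(1+\mu^2)(s^2+\bar r^2)\,nH(W).$$

Finally, $S_{ab}$ is at most the $(a,b)$ element of $\lambda W(I-\lambda W)^{-1}W$. This matrix is nonrandom, symmetric and nonnegative, with row sums $\mu$. By (A.8),
$$\sum_{a\ne b}\mathbb E_{ab}\{S_{ab}(h_a-h_b)^2\}\le4\mu\|\gamma\|^2\le\frac{8\lambda^2(1+\mu^2)}{(1-\lambda)^3}\cdot\frac{n-2}{n-3}\cdot n\bar d_{ij}H(W).\tag{A.9}$$
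Average (A.5) over the $n(n-1)$ ordered pairs and insert (A.6) and (A.9). This yields
$$\mathbb EY_{ij}\ge\frac{(d_i-d_j)\bar d_{ij}H(W)}{2(1+\lambda)}\left\{1-\frac{\nu(n-2)}{(n-1)(n-3)}\right\},$$
which implies (b). ∎

**Proof of Theorem 1.** If $n\le3$, then $\mathcal W_n=\{K\}$, so let $n\ge4$. Permuting the shocks is equivalent to permuting the network. We may therefore fix $u$, put $y=y(\tilde W)$, and compute $\mathbb E^*\bar y(W)$ as the expectation of $\bar y$ over $\pi$.

Take $y^*$, $z^*$ and $d$ as in Section 4.2, and number the units so that $z_1^*\le\cdots\le z_n^*$. Then $y_i^*=f(z_i^*)$ is nondecreasing in $i$ and $d_i$ is nonincreasing. We also have
$$z_i^*-z_j^*+\frac{f(z_i^*)-f(z_j^*)}{n-1}=u_i-u_j,\quad\text{so}\quad\tfrac12|u_i-u_j|\le|z_i^*-z_j^*|\le|u_i-u_j|.\tag{A.10}$$

Let $\tilde\Delta=\tilde W-K$ and $R=(I-D\tilde W)^{-1}D$. Then $\mathbb E\tilde\Delta=0$ and $p=R\mathbf 1$. As in (A.1), $R$ is symmetric and positive semidefinite. By concavity,
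$$y-y^*\le D(\tilde Wy-Ky^*)=D\tilde W(y-y^*)+D\tilde\Delta y^*.$$
Since $(I-D\tilde W)^{-1}$ is nonnegative,
$$\mathbf 1'(y-y^*)\le p'\tilde\Delta y^*.\tag{A.11}$$

Put $T=\tilde\Delta p$. Then $\mathbf 1'T=0$ and $Y_{ij}=T_i-T_j+\tilde\Delta_{ij}(p_i-p_j)$. Moreover,
$$\sum_{i<j}(y_i^*-y_j^*)(T_i-T_j)=n\,T'y^*,\qquad\sum_{i<j}\tilde\Delta_{ij}(y_i^*-y_j^*)(p_i-p_j)=-T'y^*.$$
Adding these identities and using (A.11),
$$\bar y(K)-\mathbb E^*\bar y(W)\ge\frac1{n(n-1)}\sum_{i<j}(y_j^*-y_i^*)\,\mathbb EY_{ij}.\tag{A.12}$$

Cases (ii) and (v) now follow from Lemma 1(b) and 1(a), respectively. In case (i) we may take $\lambda=1/2$, so that $\mu=1$ and $\nu=128/3$. Lemma 1(a) then covers $n\le50$ and Lemma 1(b) covers $n\ge46$.

In case (iii), and by (A.10) in case (iv), $d$ has at most two distinct values. If $d$ is constant, so is $p$, and the right side of (A.11) is zero. Otherwise, let $\mathbf 1_A$ indicate the set $A$ of units with the larger slope. Define the nonrandom vector $v=D(\mathbf 1+Kv)$. For any $d$, it satisfies
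$$p=v+R\tilde\Delta v,\qquad(v_i-v_j)\left(1+\frac{d_j}{n-1}\right)=(d_i-d_j)\{1+(Kv)_i\},\tag{A.13}$$
with $1\le1+(Kv)_i\le1/(1-\lambda)$. Hence $v=b_0\mathbf 1+b_1\mathbf 1_A$ with $b_1>0$, and
$$\mathbb E\,\mathbf 1_A'T=b_1\,\mathbb E\{(\tilde\Delta\mathbf 1_A)'R(\tilde\Delta\mathbf 1_A)\}\ge0.\tag{A.14}$$
By symmetry, $\mathbb ET_i$ is constant on $A$ and on its complement, and these expectations sum to zero. So $\mathbb ET'y^*$ equals (A.14) times the difference between the means of $y^*$ on $A$ and on its complement. That difference is nonpositive, and (A.11) gives the result. ∎

**Proof of Corollary 1.** Concavity is sufficient by Theorem 1. If $f$ is not concave, then $f''>0$ on an open interval, and $f'>0$ there because $f'\ge0$ everywhere. Take $z_0$ in that interval and any $W\ne K$ in $\mathcal W_n$, such as the undirected ring. Then $\mathcal C_\theta(W)>\mathcal C_\theta(K)$, and (3.1) shows that $W$ is strictly better for small $\varepsilon$. The last claim follows by applying the equivalence to both $f(z)$ and $-f(-z)$. ∎

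**Proof of Theorem 2.** We keep the notation of the proof of Theorem 1.

(a) Insert Lemma 1(b) in (A.12), and note that
$$\sum_{i<j}\bar d_{ij}(d_i-d_j)(y_j^*-y_i^*)=n(n-1)\kappa/2.$$

(b) Let $e=\tilde Wy-Ky^*=\tilde W(y-y^*)+\tilde\Delta y^*$. Since $|y-y^*|\le\lambda|e|$, we have $\|e\|\le\|\tilde\Delta y^*\|/(1-\lambda)$. Taylor's theorem gives $y_i-y_i^*\ge d_ie_i-Le_i^2/2$. The column sums of $(I-D\tilde W)^{-1}$ are at most $1/(1-\lambda)$, so
$$\mathbf 1'(y-y^*)\ge p'\tilde\Delta y^*-\frac{L\|\tilde\Delta y^*\|^2}{2(1-\lambda)^3}.$$

The matrix $\mathbb E\tilde\Delta^2$ is invariant under permutations, annihilates $\mathbf 1$ and has trace $nH(W)$. Hence $\mathbb E\|\tilde\Delta x\|^2=nH(W)s_x^2$ for fixed $x$. By (A.13), $\|R\|\le\mu$ and the Cauchy–Schwarz inequality,
$$\mathbb E\,p'\tilde\Delta y^*\ge-\mu nH(W)s_vs_{y^*}.$$
From (A.10) and (A.13), $s_{y^*}\le\lambda s_u$ and $s_v\le Ls_u/(1-\lambda)$. Thus
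$$\bar y(K)-\mathbb E^*\bar y(W)\le\lambda^2Ls_u^2H(W)\left\{\frac1{(1-\lambda)^2}+\frac1{2(1-\lambda)^3}\right\},$$
which implies (b).

(c) By (a) and (b), it suffices to show that $\liminf_n\mathbb E\kappa>0$. With the original numbering of units, exchangeability gives
$$\mathbb E\kappa=\mathbb E\big[f'(z_3^*)\{f'(z_1^*)-f'(z_2^*)\}\{f(z_2^*)-f(z_1^*)\}\big].$$
The integrand is continuous and nonnegative. It is positive when $z_1^*\ne z_2^*$, because $f'$ is positive and strictly decreasing. Also
$$\max_i|z_i^*-u_i|\le\frac2n\sum_l|y_l^*|\le\frac2{1-\lambda}\Big(|f(0)|+\frac\lambda n\sum_l|u_l|\Big).$$
By the law of large numbers, the right side is below a fixed constant with probability tending to one. By (A.10), $(z_1^*,z_2^*,z_3^*)$ therefore lies in a fixed compact subset of $\{z_1\ne z_2\}$ with probability bounded away from zero for large $n$. The claim follows. ∎

**Proof of Theorem 3.** Let $\Gamma(u)=\sum_ig(y_i(W))$, regarded as a function of $u$. It is finite and concave on $\mathbb R^n$. Choose a supergradient $\gamma(u)$ at each of the finitely many rearrangements of the realized shock vector.

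Define
$$\tilde y_i=\sum_jw_{ij}\phi(u_i,u_j),\qquad\zeta_i=\sum_{j,l}w_{ij}w_{jl}\{\phi(u_j,u_i)-\phi(u_j,u_l)\}.$$
By the definition of $\phi$ and Jensen's inequality,
$$\tilde y_i\le f\Big(\sum_jw_{ij}\phi(u_j,u_i)+u_i\Big)=f(w_i'\tilde y+u_i+\zeta_i).$$
So $\tilde y$ lies below the solution of (2.1) with shocks $u+\zeta$. Consequently,
$$\sum_{i,j}w_{ij}g(\phi(u_i,u_j))\le\sum_ig(\tilde y_i)\le\Gamma(u+\zeta)\le\Gamma(u)+\gamma(u)'\zeta.\tag{A.15}$$

By the symmetry of $W$,
$$\gamma(u)'\zeta=\frac12\sum_{i,j,l}w_{ji}w_{jl}\{\gamma_i(u)-\gamma_l(u)\}\{\phi(u_j,u_i)-\phi(u_j,u_l)\}.$$
Only triples of distinct indices contribute. Fix one, and let $u^\dagger$ be $u$ with coordinates $i$ and $l$ exchanged. The last factor has the sign of $u_i-u_l$ or is zero, and it changes sign under the exchange. Concavity of $\Gamma$ gives $\{\gamma(u)-\gamma(u^\dagger)\}'(u-u^\dagger)\le0$, that is,
$$(u_i-u_l)\big[\{\gamma_i(u)-\gamma_l(u)\}-\{\gamma_i(u^\dagger)-\gamma_l(u^\dagger)\}\big]\le0.$$
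The contributions of this triple at $u$ and $u^\dagger$ therefore have a nonpositive sum. Hence $\mathbb E^*\gamma(u)'\zeta\le0$. Apply $\mathbb E^*$ to (A.15) and use $w_{ii}=0$ and $\sum_{i,j}w_{ij}=n$. ∎

**Proof of Theorem 4.** (a) Let $\Gamma_W(u)$ be the average outcome in (2.1). The vector $y^I(W)-u$ solves (2.1) with shocks $Wu$, so $\bar y^I(W)=\bar u+\Gamma_W(Wu)$. By Birkhoff's theorem, $Wu$ is a convex combination of permutations of $u$, with weights that depend only on $W$. Concavity of $\Gamma_W$ and Theorem 3 give
$$\mathbb E^*\Gamma_W(Wu)\ge\mathbb E^*\Gamma_W(u)\ge\mathbb E^*\Gamma_M(u)=\mathbb E^*\Gamma_M(Mu),$$
where the equality holds because $M$ is a permutation matrix.

(b) Write $y=y^I(W)$, and let $\theta$ be the right derivative of $f$ at $\bar y$. Put
$$\varphi_i=f(\bar y)+\theta(w_i'y-\bar y)-f(w_i'y)\ge0.$$
The $w_i'y$ average to $\bar y$, so $\bar\varphi=\{m^\circ-f(m^\circ)\}-\{\bar y-f(\bar y)\}$. The function $t\mapsto t-f(t)$ is strictly increasing with slope at most one. Hence
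$$m^\circ-\bar y\ge\bar\varphi\ge0.\tag{A.16}$$

For the second inequality, let $y^\circ=f(m^\circ)\mathbf 1+u$. It has average $m^\circ$, and $Ky^\circ=m^\circ\mathbf 1-(u-\bar u\mathbf 1)/(n-1)$. Thus, in the $\ell_1$ norm,
$$\|y^I(K)-y^\circ\|_1\le\lambda\|y^I(K)-y^\circ\|_1+\frac\lambda{n-1}\|u-\bar u\mathbf 1\|_1,$$
and rearranging gives the claim.

(c) Let $f(s)=\min\{\lambda s,\lambda s/2\}$ and $y^*=(n-1,-1,\ldots,-1)'$. Put $u=y^*-f(Ky^*)$, and let the shocks be a uniformly random permutation of this vector. As before, we hold $u$ fixed and permute the network. Then $y^I(K)=y^*$. The first element of $Ky^*$ is negative and all others are positive.

By continuity, $\tilde Wy^I(\tilde W)$ has the same signs for every $\pi$ when $W$ is close enough to $K$. In that case $y=y^I(\tilde W)$ satisfies $y-y^*=D(\tilde Wy-Ky^*)$ exactly, with $d=(\lambda,\lambda/2,\ldots,\lambda/2)'$. So (A.11) holds with equality. Take $A=\{1\}$, so that $y^*=n\mathbf 1_A-\mathbf 1$. By (A.14),
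$$\mathbb E\bar y^I(W)-\bar y^I(K)=b_1\,\mathbb E\{(\tilde\Delta\mathbf 1_A)'R(\tilde\Delta\mathbf 1_A)\}.$$
This is positive for $W\ne K$, since $R$ is positive definite and $\mathbb E\|\tilde\Delta\mathbf 1_A\|^2=H(W)>0$. ∎

**Proof of Theorem 5.** Take $\varphi$ as in the proof of Theorem 4(b), which does not use Assumption 3. Any $\omega\in\mathcal H$ is orthogonal to $\mathbf 1$, $Wy$ and $X\beta$, so $-\omega'y=\omega'\varphi-\omega'P_Z\epsilon$. If $\omega\le\mathbf 1$ and $\epsilon'P_Z\epsilon\le c^2$, then (A.16) gives
$$-\omega'y-c\|\omega\|\le n\bar\varphi\le n(m^\circ-\bar y).$$
This holds for all such $\omega$ simultaneously, which proves the coverage statement.

By rescaling, $\hat G(c)>0$ if and only if the projection of $y$ on $\mathcal H$ has norm greater than $c$. The space $\mathcal H$ is the orthogonal complement of the columns of $P_Z(Wy,X)$ within the column space of $Z$. The squared norm of that projection is therefore
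$$\min_\vartheta\|P_Z\{y-(Wy,X)\vartheta\}\|^2=\hat\epsilon'P_Z\hat\epsilon.\qquad∎$$
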